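# Learning to Procure New Products over Many Periods: The Calibrated Residual Tree

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A firm buys a new product from several suppliers over $T$ periods, using the histories of $n$ past products. Each period's demand follows its own linear regression on at most $m$ features, which are affine in static covariates and lagged demands. The errors are independent and have unknown distributions. We ask how large $n$ must be.

**Academic/practical relevance:** The Residual Tree method of Ban, Gallien and Mersereau is known to be consistent when $T$ is fixed. Adding up its estimation errors period by period leads to a sample size that can grow linearly in $T$.

**Methodology:** We change how the new product is routed through the tree. A randomized rule gives the routed path the distribution that the tree assumes, up to a negligible error, and keeps it close to actual demand.

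**Results:** We measure regret in units of $L\bar\sigma$. Here $L$ is a per-unit cost that includes the whole season's holding cost, and $\bar\sigma$ is the standard deviation of season demand when demand responds nonnegatively to past shocks. Suppose covariates and errors have bounded kurtosis, the error densities are regular (for example, Gaussian or logistic), and $n\ge m\cdot\mathrm{polylog}(nT)$. Then expected regret is at most $\sqrt{m/n}\cdot\mathrm{polylog}(nT)$, plus a failure term that can be made polynomially small. This holds for all lead times and all bounded, possibly nonconvex, order sets. With all-or-nothing orders, no method beats $\sqrt{m/n}$ even when $T=1$. Under bounded kurtosis alone, an exactly calibrated rule attains $(m/n)^{1/6}$ up to logarithms.

**Managerial implications:** Under this model, dividing a season more finely raises the number of comparable products needed only polylogarithmically. The result concerns data requirements and does not reduce the size of the tree.

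**Key words:** new product, inventory management, Residual Tree method, sample complexity, calibration

## 1. Introduction

A retailer that launches a short life-cycle product must borrow demand information from earlier products. Ban, Gallien and Mersereau (2019) proposed the Residual Tree method for this purpose. It regresses past demands on covariates in each period, recombines the residuals into a scenario tree, and solves the procurement problem on that tree. They prove convergence as the number $n$ of past products grows, and they report good performance with $n=50$ in problems with two and four periods.

In practice $n$ cannot be made large. The garment category behind their experiments has 70 items. The number $T$ of periods can be large, because sales are observed weekly or daily, and each period brings another regression and another unknown error distribution. Must a firm that plans over many periods have many past products?

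There are two reasons to fear that it must. First, each regression has a relative error of order $\sqrt{m/n}$, and lagged demands carry this error into later periods. Adding the errors gives $\sqrt{Tm/n}$ standard deviations of season demand when the periods contribute comparably. Second, when $T$ is much larger than $n$, the paths that a new product follows through the tree can have almost no probability under the tree itself. A policy can then be nearly optimal in the tree and poor in use.

We show that both difficulties can be overcome, with a modified method that we call the *Calibrated Residual Tree*. It builds the tree from half of the past products. It uses the other half to turn each new demand observation into a rank, which selects the next branch. The rank is uniformly distributed given everything observed before. The routed path therefore has the tree's own distribution, and every policy behaves in use as it does in the tree. The differences between routed and actual shocks form a martingale, so they cancel across periods.

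The main task is to construct such a rank when both the coefficients and the error distribution are unknown. Each rank must be uniform to within about $1/T$, while the data identify the model only to within $\sqrt{m/n}$. We give two constructions.

1. The first is exactly uniform and needs only bounded kurtosis. Its regret is of order $(m/n)^{1/6}$, up to logarithms (Theorem 1).
2. The second needs regular error densities. It makes the calibration error exponentially small in a parameter $r$, at a cost in accuracy that is polynomial in $r$. Its regret is of order $\sqrt{m/n}$, up to logarithms (Theorem 2).

Both rates are in the units $L\bar\sigma$, and both require $n$ to exceed $m$ by logarithmic factors. The second matches a lower bound for a one-period problem with an all-or-nothing order (Theorem 3). The benchmark is the best adaptive policy that knows the demand model. We assume neither convexity nor stability of the autoregression, and no condition number enters the bounds.

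Section 2 reviews related work and Section 3 states the model. Section 4 describes the method, Section 5 gives the guarantees, and Section 6 concludes. Proofs are in the Electronic Companion.

## 2. Literature Review

**Data-driven optimization with covariates.** Ban and Rudin (2019) give finite-sample bounds for the newsvendor problem, and Kannan et al. (2022) give them for residual-based approximations of two-stage programs. For multistage problems, Ban et al. (2019) and Bertsimas et al. (2023) prove asymptotic optimality. Park and Hanasusanto (2025) obtain bounds that are polynomial in $T$ for Markovian data. Without a structural model, the rates of Backhoff et al. (2022) have exponents that deteriorate with $T$. The transfer of policies through a nonanticipative coupling, which we also use, underlies the nested distance of Pflug and Pichler (2012).

**Horizon-free learning.** Xie et al. (2024) obtain horizon-free bounds within the class of base-stock policies. Qin et al. (2026) determine the sample complexity of inventory control with independent demands and zero lead time. Jin et al. (2024) prove a horizon-free bound for optimal stopping with independent values, using martingale cancellation of estimation errors. Cancellation is central here too. We know of no earlier bound with polylogarithmic dependence on $T$ that competes with all adaptive policies when the serial dependence must be estimated separately in every period.

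**Exact distributions from estimated quantities.** Conformal ranks (Vovk et al. 2005) are uniform on average over the features. That does not make them independent across periods. Our first rule adapts the cyclic permutation test of Lei and Bickel (2021) from testing to prediction. Our second rule is in the spirit of Bernoulli factories (Keane and O'Brien 1994), and uses the classical fact that a product of independent unbiased estimates is unbiased for a power. Replacing a real input by a nearby surrogate with exactly the intended distribution is a known device in mechanism design (Hartline et al. 2015, Dughmi et al. 2021).

## 3. Model

### 3.1. Demand Model and Data

Products $k=0,1,\dots,n$ are independent and identically distributed, and product $0$ is new. Product $k$ has static covariates $Z_k$ and demands

$$D_{kt}=\beta_t^\top X_{kt}+\varepsilon_{kt},\qquad t=1,\dots,T. \tag{1}$$

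The feature vector $X_{kt}$ is a known affine function of $(Z_k,D_{k1},\dots,D_{k,t-1})$. It has at most $m$ coordinates, the first of which equals one. The matrix $M_t=\mathbb E[X_{kt}X_{kt}^\top]$ is positive definite.

The errors are independent of each other and of the static covariates. The error $\varepsilon_{kt}$ has distribution function $F_t$, mean zero and variance $\sigma_t^2>0$. The firm knows neither $\beta_t$ nor $F_t$. It has the covariates and demands of products $1,\dots,n$, and it knows $Z_0$.

**Assumption 1 (bounded kurtosis).** For some $\kappa\ge3$, every error and every linear functional $Y$ of $Z_k-\mathbb EZ_k$ satisfies $\mathbb EY^4\le\kappa(\mathbb EY^2)^2$.

**Assumption 2 (regular errors).** Each $F_t$ has a density $f_t$. With $\bar F_t=\min(F_t,1-F_t)$,

$$\kappa^{-1}\bar F_t(y)\le\sigma_tf_t(y)\le\kappa\sqrt{\bar F_t(y)}\qquad\text{for almost all }y.$$

Throughout, $C$ and $c$ denote positive constants that depend only on $\kappa$.

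Let $\Psi_t\in\mathbb R^T$ be the change in a demand path caused by a unit increase in the period-$t$ error. This vector is deterministic. Define

$$\|d\|=\max_{t\le T}\Big|\sum_{s\le t}d_s\Big|,\qquad \bar\sigma^2=\sum_{t=1}^T\sigma_t^2\|\Psi_t\|^2. \tag{2}$$

**Comments on the model**

1. *The scale.* If every $\Psi_t$ is nonnegative, then $\bar\sigma^2=\operatorname{Var}(\sum_tD_{0t}\mid Z_0)$. Period-by-period accounting leads instead to $\sum_t\sigma_t\|\Psi_t\|$, which can equal $\sqrt T\,\bar\sigma$.
2. *Regularity.* The lower bound in Assumption 2 holds for log-concave densities. The upper bound follows from finite Fisher information by the Cauchy–Schwarz inequality. Gaussian, logistic, Laplace and Gumbel errors therefore qualify.
3. *Dynamic covariates.* The proofs use only that $\|d\|$ is a maximum of at most $T$ absolute values of linear functionals. A dynamic covariate with its own equation of the form (1) can be inserted as an extra period and omitted from the partial sums.
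4. *Observation.* As in Ban et al. (2019), demand is observed without censoring. Negative demands, if any, act as returns.

### 3.2. Optimization Problem

At the start of period $t$ the firm orders $q_{tj}$ from each supplier $j$, at unit cost $c_{tj}$ and with lead time $\ell_j$. The order lies in an arbitrary nonempty bounded set $Q_{tj}\subset\mathbb R_+$. This allows capacities, batches and minimum order quantities.

Let $A_t=\sum_jq_{t-\ell_j,j}$ be the arrivals in period $t$, and let $I_0\ge0$ be the initial inventory. Along a demand path $d$, inventory and lost sales are

$$I_t=(I_{t-1}+A_t-d_t)^+,\qquad l_t=(d_t-I_{t-1}-A_t)^+.$$

With holding costs $h_t\ge0$, penalties $b_1\ge\dots\ge b_T\ge0$ and salvage value $v\ge0$, the total cost is

$$g(q,d)=\sum_{t,j}c_{tj}q_{tj}+\sum_{t<T}h_tI_t+\sum_{t\le T}b_tl_t-vI_T. \tag{PP}$$

**Proposition 1.** *Let $L=b_1+2v+2\sum_th_t$ and $\Gamma=(L+\max_{t,j}|c_{tj}|)\sum_{t,j}\sup Q_{tj}$. For all feasible plans $q,q'$ and all paths $d,d'$,*

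$$|g(q,d)-g(q,d')|\le L\|d-d'\|,\qquad |g(q,d)-g(q',d)|\le\Gamma. \tag{3}$$

Our upper bounds use nothing about (PP) except (3). They hold for every measurable cost satisfying (3), over any fixed set of feasible plans.

Let $V^*$ be the infimum of $\mathbb E\,g(q,D_0)$ over policies that know the model and choose period-$t$ orders from $Z_0,D_{01},\dots,D_{0,t-1}$. The *regret* of a method is its expected cost minus $V^*$. The expectation covers the past products, the new product and the method's own randomness.

## 4. Solution Approach: The Calibrated Residual Tree

### 4.1. The Algorithm

Call $N_0=\lfloor n/2\rfloor$ of the past products *pilot* products, and call the others *calibration* products.

**Step 1. Build the tree.** For each $t$, fit $\hat\beta_t$ by least squares on the pilot products. Let $\hat F_t^{-1}$ be the empirical quantile function of their residuals. Divide $(0,1)$ into $B\le N_0$ equal bins, and let $\hat e_t(u)$ be the average of $\hat F_t^{-1}$ over the bin containing $u$. A sequence $u\in(0,1)^T$ defines the tree path

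$$\hat D_t=\hat\beta_t^\top\hat X_t+\hat e_t(u_t), \tag{4}$$

where $\hat X_t$ is computed from $(Z_0,\hat D_1,\dots,\hat D_{t-1})$. All $B^T$ bin sequences have equal probability.

**Step 2. Solve the tree problem.** Without using the calibration products, choose a feasible, possibly randomized policy whose period-$t$ orders depend on the first $t-1$ bins. Its expected cost in the tree should be within $\gamma$ of the tree optimum.

**Step 3. Route the new product.** After observing $D_{0t}$, compute a rank $U_t\in(0,1)$ by Rule A or Rule B below. Follow the branch whose bin contains $U_t$, and place the orders that the policy prescribes there.

Both rules use the new product's actual features $X_{0t}$ and ignore the pilot products. We omit the period index when describing them.

### 4.2. Rule A: Matched Weights

Let $K=\lfloor(n/m)^{2/3}\rfloor$ and $N=\lfloor n/(2K)\rfloor-1$. Label the new product $0$, and label $K-1$ calibration products $1,\dots,K-1$. Label $NK$ further calibration products $(i,l)$, where $1\le i\le N$ and $l$ is an integer modulo $K$. Find the weights $w$ of least Euclidean norm $|w|$ such that

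$$\sum_{i,l}w_{il}X_{(i,l+j)}=X_j,\qquad j=0,\dots,K-1. \tag{5}$$

If there is no solution with $|w|\le1$, draw $U$ uniformly at random. Otherwise compute

$$S_j=D_j-\sum_{i,l}w_{il}D_{(i,l+j)}.$$

Let $J$ be the rank of $S_0$ among $S_0,\dots,S_{K-1}$, with ties broken at random. Draw $U$ uniformly from $((J-1)/K,\,J/K)$.

Equation (5) removes $\beta$ from every $S_j$ with one common set of weights. This makes the rank exactly uniform. A finer rank, however, needs more constraints and hence larger weights. Rule B avoids that tradeoff.

### 4.3. Rule B: Smoothed Counts

Rule B uses a sampler that turns unbiased estimates of a parameter into an almost exact draw from the distribution with the true parameter. Let $p_a$ be the density of a normal distribution with mean $a$, or of a binomial distribution with success probability $a$. Given estimates $a_0,\dots,a_r$, set

$$\hat p(z)=\sum_{i=0}^r\frac1{i!}\,\frac{\partial^ip_a(z)}{\partial a^i}\Big|_{a=a_0}\prod_{l=1}^i(a_l-a_0). \tag{6}$$

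This function integrates to one. The *sampler* draws from the density proportional to its positive part.

Fix $\alpha\in(0,1)$, and put $r=\lceil\log_2(16nT/\alpha)\rceil$ and $N=\lfloor n/(2(r+2)^2)\rfloor$. From the calibration products form groups $0,\dots,r+1$, each consisting of $r+2$ disjoint batches of size $N$. In each group, $r+1$ batches are *regression batches*. The remaining batch is the *scale batch* in group $0$ and a *comparison batch* in every other group. Attach the new product to group $0$.

**(a) Choose the resolution.** Let $\hat\sigma^2$ be twice the mean squared least-squares residual of the scale batch. For the new product and each comparison product $k$, let $\lambda_k$ be the maximum of $X_k^\top G^{-1}X_k$ over the Gram matrices $G$ of the regression batches in its group. Set $\lambda_k=\infty$ if one of these is singular.

Let $\lambda$ be the smallest number such that $\lambda_0\le\lambda$ and at least half of each comparison batch has $\lambda_k\le\lambda$. Discard the comparison products with $\lambda_k>\lambda$. Set

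$$s=C_1r^{3/2}\hat\sigma\sqrt\lambda,\qquad K=\Big\lfloor\frac{c_1}{r^5(\lambda+1/N)}\Big\rfloor,$$

where $C_1$ is large and $c_1\le1$ is small, depending only on $\kappa$. If $K<4r$ or $\hat\sigma=0$, draw $U$ uniformly and stop.

**(b) Form residuals with a common distribution.** For the new product and each retained comparison product $k$, take the $r+1$ least-squares predictions of $D_k$ from the regression batches in its group. Apply the sampler for the family $\mathcal N(a,s^2)$ to these predictions. Let $S_k$ be $D_k$ minus the output.

**(c) Form the rank.** For $i=1,\dots,r+1$, let $\hat\mu_i$ be the fraction of retained comparison products in group $i$ with $S_k\le S_0$. Put $\theta=r/K$. Apply the sampler for the family $\mathrm{Bin}(K,a)$ to the estimates $\theta+(1-2\theta)\hat\mu_i$, and call the output $J$. Partition $(0,1)$ into consecutive cells with lengths

$$\int_0^1\mathbb P\big(\mathrm{Bin}(K,\theta+(1-2\theta)u)=j\big)\,du,\qquad j=0,\dots,K.$$

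Draw $U$ uniformly from cell $J$.

**Remarks.**

1. *Why ordinary routing is not enough.* Take $m=1$, $B=2$, continuous errors and odd $N_0$, and route by comparing demand with the pilot median. Given the pilot, the lower branch has probability $p_t$. The $p_t$ are independent, with mean $1/2$ and variance $1/(4N_0+8)$. Since $\sqrt{p/2}+\sqrt{(1-p)/2}\le1-(p-\frac12)^2/2$, the expected Hellinger affinity between the routed law and the tree law is at most $e^{-T/(8N_0+16)}$. For $T\gg n$, the new product thus follows paths that the tree objective almost ignores.
2. *Approximate solvers.* Step 2 asks only for near-optimality in expectation. Sampling-based methods for large trees provide guarantees of this kind (Zhang and Jaillet 2025, Cetin et al. 2025).
3. *Bin averages.* Least-squares residuals sum to zero, so $\int_0^1\hat e_t(u)\,du=0$. Bin medians would not preserve this identity, on which the cancellation depends.

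## 5. Theory: Finite-Sample Guarantees

Let $\hat D$ be the path (4) selected by $U=(U_1,\dots,U_T)$. We call the method *$(\delta,\alpha)$-accurate* if there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\alpha$ such that the following hold.

- **Calibration.** On $\mathcal E$, $U$ coincides with a sequence $U'$ of independent uniform variables that is independent of the pilot products and of $Z_0$.
- **Tracking.** $\mathbb E\big[\|\hat D-D_0\|^2\mathbf 1_{\mathcal E}\big]\le\delta^2\bar\sigma^2$.
- **Regret.** For every cost satisfying (3) and every policy allowed in Step 2,

$$\text{regret}\le\gamma+4L\bar\sigma\delta+4\Gamma\alpha.$$

**Theorem 1.** *Let Assumption 1 hold, let $\alpha\in(0,1)$, and let $n\ge C(m+\log(2T/\alpha))$. With Rule A, the ranks are exactly independent and uniform, and they are independent of the tree. The method is $(\delta,\alpha)$-accurate with*

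$$\delta^2=C\log(eT)\Big[\Big(\frac mn\Big)^{1/3}\log\frac nm+\frac{\log(2B)}{\sqrt B}\Big].$$

**Theorem 2.** *Let Assumptions 1 and 2 hold with known $\kappa$, let $\alpha\in(0,1)$, and let $r=\lceil\log_2(16nT/\alpha)\rceil$. If $n\ge Cmr^8$, the method with Rule B is $(\delta,\alpha)$-accurate with*

$$\delta^2=C\log(eT)\Big[\frac{r^8m}{n}+\frac{\log(2B)}{B}\Big].$$

To interpret Theorem 2, take $\gamma=\epsilon L\bar\sigma/4$ and $\alpha=\min\{1/2,\ \epsilon L\bar\sigma/(16\Gamma)\}$. Then regret $\epsilon L\bar\sigma$ is attained with

$$n=\tilde O(m/\epsilon^2)\ \text{past products}\qquad\text{and}\qquad B=\tilde O(1/\epsilon^2)\ \text{branches per node}.$$

The hidden factors are polylogarithmic in $T$, $m$, $1/\epsilon$ and $1+\Gamma/(L\bar\sigma)$. Lead times do not enter. The suppliers and their order sets enter only through $\log\Gamma$.

The next result shows that the dependence on $m$ and $n$ cannot be improved over the class (PP), apart from logarithms.

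**Theorem 3.** *There is a universal $c_0>0$ with the following property. For all $n\ge m\ge1$, there is a one-period instance of (PP), with Gaussian errors, independent $\pm1$ covariates and a two-point order set, on which every method has regret at least $c_0L\bar\sigma\sqrt{m/n}$ for some coefficient vector.*

The upper bounds rest on one identity. The routed path solves the *true* equation (1) with perturbed errors. Calibration and the conditional unbiasedness of least squares make the perturbations a martingale difference sequence. This holds even though later regressions use features that depend on earlier errors. Each perturbation is small relative to $\sigma_t$, and the dynamics amplify it exactly as they amplify the true error. That is why stability is not needed.

## 6. Conclusion

Under the linear model with bounded kurtosis and regular errors, an entire procurement policy can be learned from about as many past products as a single all-or-nothing order requires. The comparison is in units of $L\bar\sigma$ and ignores logarithms.

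The result has several limits. The logarithmic factors of Rule B are large, and we have not tested the method numerically. The tree still has $B^T$ scenarios. Since $L$ contains $\sum_th_t$, the bounds are most informative when a season's holding cost is at most comparable to the shortage penalty. The lower bound uses a nonconvex order set, so convex instances may admit faster rates. Finally, we do not know whether the original Residual Tree, re-solved exactly in every period, satisfies the regret bound of Theorem 2.

# Electronic Companion

For a random variable $Y$, write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Let $W(F,G)$ be the $L^2(0,1)$ distance between the quantile functions of $F$ and $G$. It is the least $L^2$ distance between variables with these distributions, and the comonotone coupling attains it.

## Appendix A: Proof of Proposition 1

Put $N_t=\sum_{s\le t}(d_s-A_s)-I_0$. By induction, cumulative lost sales are $\Lambda_t=\max_{s\le t}N_s^+$, and $I_t=\Lambda_t-N_t$. If every $N_t$ changes by at most $\Delta$, then $\Lambda_t$ changes by at most $\Delta$ and $I_t$ by at most $2\Delta$.

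With $b_{T+1}=0$, we have $\sum_tb_tl_t=\sum_t(b_t-b_{t+1})\Lambda_t$. These weights are nonnegative and sum to $b_1$. The costs other than purchasing therefore change by at most $L\Delta$.

Changing the demand path gives $\Delta=\|d-d'\|$. Changing the plan gives $\Delta\le\sum_{t,j}\sup Q_{tj}$, and the purchasing cost changes by at most $\max|c_{tj}|$ times this sum. ∎

## Appendix B: From Calibrated Ranks to Regret

**Lemma EC.1.** *Let Assumption 1 hold. Let $\xi_1,\dots,\xi_N\in\mathbb R^d$ be i.i.d., each an affine function of the covariates and errors of some products. If $N\ge Cd$, then $\sum_i\xi_i\xi_i^\top\succeq\frac N2\mathbb E\xi_1\xi_1^\top$ with probability at least $1-2e^{-cN}$.*

*Proof.* Let $Y=a^\top\xi_1$. Then $Y-\mathbb EY$ is a sum of independent centered terms with kurtosis at most $\kappa$. As $\kappa\ge3$, the sum also has kurtosis at most $\kappa$. Hence $\|Y\|_4\le|\mathbb EY|+\kappa^{1/4}\|Y-\mathbb EY\|_2$, and $\mathbb EY^4\le4\kappa(\mathbb EY^2)^2$.

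Oliveira (2016) proves the following, with a universal $C_0$. If $\mathbb E(a^\top\xi)^4\le H^2(\mathbb E(a^\top\xi)^2)^2$ for all $a$, then with probability at least $1-\eta$,

$$\frac1N\sum_i\xi_i\xi_i^\top\succeq\Big(1-C_0H\sqrt{\frac{d+2\log(2/\eta)}N}\Big)\mathbb E\xi\xi^\top.$$

Take $\eta=2e^{-cN}$. ∎

**Lemma EC.2.** *Let $F=F_t$ and $\sigma=\sigma_t$, and let $F^{(k)}$ be the empirical distribution of $k$ independent draws from $F$. Then $\mathbb EW^2(F^{(k)},F)\le C\sigma^2\omega(k)$, where $\omega(k)=\log(2k)/\sqrt k$ under Assumption 1 and $\omega(k)=\log(2k)/k$ under Assumption 2. Under Assumption 2 we also have, for independent errors $\varepsilon_k\sim F$ and $p\ge1$,*

$$|F^{-1}(u)-F^{-1}(u')|\le\kappa\sigma|\operatorname{logit}u-\operatorname{logit}u'|,\qquad\Big\|\sum_kw_k\varepsilon_k\Big\|_p\le C\sigma p|w|. \tag{EC.1}$$

*Proof.* Scale so that $\sigma=1$. The inequality $(x-y)^2\le2\big|x|x|-y|y|\big|$ gives

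$$W^2(F^{(k)},F)\le4\int|y|\,|F^{(k)}(y)-F(y)|\,dy.$$

Under Assumption 1, $\bar F(y)\le\min(1,\kappa y^{-4})$. Use $\mathbb E|F^{(k)}-F|\le\sqrt{\bar F/k}$ for $|y|\le k^{1/4}$, and $\mathbb E|F^{(k)}-F|\le2\bar F$ elsewhere. Integration gives the first rate.

Under Assumption 2, $\operatorname{logit}F$ has derivative at least $1/\kappa$ where $0<F<1$. This is the first part of (EC.1). Thus the error is a centered, $\kappa$-Lipschitz function of a logistic variable. It is therefore subexponential, and Bernstein's inequality gives the second part.

Bobkov and Ledoux (2019) show that $\mathbb EW^2(F^{(k)},F)$ is at most a universal constant times $\operatorname{Var}(F)\log(2k)/k$ for log-concave $F$. Apply this to the logistic distribution, and then apply the Lipschitz map. ∎

Let $\mathcal H_t$ be generated by the static covariates of the new and calibration products, their errors through period $t$, and all auxiliary randomness used for routing through period $t$. Their period-$t$ features are $\mathcal H_{t-1}$-measurable.

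Call a rule *$(\rho,\eta)$-calibrated* if for each $t$ there is an $\mathcal H_t$-measurable $U'_t$ such that

$$U'_t\text{ is uniform given }\mathcal H_{t-1},\qquad\mathbb P(U'_t\ne U_t)\le\eta,\qquad\mathbb E\big(F_t^{-1}(U'_t)-\varepsilon_{0t}\big)^2\le\rho\sigma_t^2.$$

The variable $U'_t$ appears only in the analysis. Its construction may use the true model and extra auxiliary randomness.

**Lemma EC.3.** *Let Assumption 1 hold and let $n\ge Cm$. With a $(\rho,\eta)$-calibrated rule, the method is $(\delta,\alpha)$-accurate for every $\alpha\ge T\eta+2Te^{-cn}$, with*

$$\delta^2=C\log(eT)\big[\rho+m/n+\omega(B)\big].$$

*Proof.* Let $\mathcal G_t$ be generated by $\mathcal H_t$, the pilot covariates and the pilot errors through period $t$. Let $\mathcal A_t$ be the event that the pilot Gram matrix of each period $s\le t$ dominates $N_0M_s/2$. Then $\mathcal A_t\in\mathcal G_{t-1}$, and $\mathbb P(\mathcal A_T^c)\le2Te^{-cn}$ by Lemma EC.1.

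Set $\mathcal E=\mathcal A_T\cap\{U=U'\}$. The calibration property holds because the pilot is independent of $\mathcal H_T$ and $Z_0$ is $\mathcal H_0$-measurable.

For the rest of the proof, let $\hat D$ and $\hat X$ be generated by $U'$. Define

$$\Delta_t=\mathbf 1_{\mathcal A_t}\big[\hat e_t(U'_t)-\varepsilon_{0t}+(\hat\beta_t-\beta_t)^\top\hat X_t\big].$$

On $\mathcal A_t$, equation (4) reads

$$\hat D_s=\beta_s^\top\hat X_s+\varepsilon_{0s}+\Delta_s,\qquad s\le t. \tag{EC.2}$$

*Step 1: the perturbations are martingale differences.* Given $\mathcal G_{t-1}$, the rank $U'_t$ is uniform and independent of $\hat e_t$, whose integral is zero. The error $\varepsilon_{0t}$ has conditional mean zero. The vector $\hat X_t$ and the pilot design are $\mathcal G_{t-1}$-measurable, and $\hat\beta_t$ is conditionally unbiased on $\mathcal A_t$. So $\mathbb E[\Delta_t\mid\mathcal G_{t-1}]=0$. Square integrability follows from the induction in Step 3.

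*Step 2: the residual error.* Let $\Pi$ be the orthogonal projection in $L^2(0,1)$ onto functions that are constant on the bins. Then $\hat e_t=\Pi\hat F_t^{-1}$. An empirical quantile function of $B$ draws is constant on the bins, so

$$\int_0^1(\hat e_t-F_t^{-1})^2\le W^2(\hat F_t,F_t)+\mathbb EW^2(F_t^{(B)},F_t).$$

The pilot residuals differ from the pilot errors by a projection of rank at most $m$. Hence

$$\mathbb EW^2(\hat F_t,F_t)\le2\sigma_t^2m/N_0+C\sigma_t^2\omega(N_0).$$

Also $\omega(N_0)\le C\omega(B)$. It follows that $\mathbb E(\hat e_t(U'_t)-\varepsilon_{0t})^2\le\rho_1\sigma_t^2$, where $\rho_1=C[\rho+m/n+\omega(B)]$.

*Step 3: the coefficient error.* Write $|x|_t^2=x^\top M_t^{-1}x$, and let $\phi_{ts}$ be the coefficient of $\varepsilon_{0s}$ in $X_{0t}$. Independence gives $M_t\succeq\sum_{s<t}\sigma_s^2\phi_{ts}\phi_{ts}^\top$. Therefore $\sum_{s<t}\sigma_s^2|\phi_{ts}|_t^2\le m$.

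Put $a_t=\mathbb E\Delta_t^2/\sigma_t^2$. By (EC.2), $\hat X_t=X_{0t}+\sum_{s<t}\phi_{ts}\Delta_s$ on $\mathcal A_t$. Martingale differences are orthogonal, so

$$\mathbb E\big[|\hat X_t|_t^2\mathbf 1_{\mathcal A_t}\big]\le2m\big(1+\max_{s<t}a_s\big).$$

On $\mathcal A_t$, the conditional variance of $(\hat\beta_t-\beta_t)^\top\hat X_t$ is at most $2\sigma_t^2|\hat X_t|_t^2/N_0$. Thus

$$a_t\le2\rho_1+\frac{8m}{N_0}\big(1+\max_{s<t}a_s\big).$$

For $N_0\ge16m$, induction gives $a_t\le4\rho_1+16m/N_0$ for all $t$.

*Step 4: tracking.* For martingale differences $\xi_t\in\mathbb R^T$ and $p\ge2$, the smoothness of $\ell_p$ gives (Pinelis 1994)

$$\mathbb E\Big|\sum_t\xi_t\Big|_{\ell_p}^2\le(p-1)\sum_t\mathbb E|\xi_t|_{\ell_p}^2.$$

Taking $p=2\log(eT)$ gives the same inequality for the maximum norm, with constant $2e\log(eT)$. On $\mathcal A_T$, (EC.2) gives $\hat D-D_0=\sum_t\Delta_t\Psi_t$. Applying the inequality to the vectors of partial sums yields

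$$\mathbb E\big[\|\hat D-D_0\|^2\mathbf 1_{\mathcal A_T}\big]\le2e\log(eT)\sum_ta_t\sigma_t^2\|\Psi_t\|^2\le\delta^2\bar\sigma^2. \tag{EC.3}$$

*Step 5: regret.* Fix a feasible plan $q^0$ and replace $g(q,d)$ by $g(q,d)-g(q^0,d)$. This changes neither the regret nor the optimality gap in the tree. The new cost is $2L$-Lipschitz and is bounded by $\Gamma$ in absolute value. Let $\hat V$ be the tree optimum.

Given the pilot and $Z_0$, the bins of $U'$ have the tree's distribution. The policy evaluated along $U'$ and $\hat D$ therefore has expected cost at most $\mathbb E\hat V+\gamma$. On $\mathcal E$ it places the same orders as the implemented policy. By (EC.3), the implemented policy has expected cost at most

$$\mathbb E\hat V+\gamma+2L\bar\sigma\delta+2\Gamma\alpha.$$

Conversely, take any policy $\pi$ for the true problem. Draw independent uniform variables $U^\circ_t$, and generate $D^\circ$ from (1) with covariates $Z_0$ and errors $F_t^{-1}(U^\circ_t)$. Then $D^\circ$ has the true distribution. The positions of the $U_t^\circ$ inside their bins are independent of the bins. So running $\pi$ on $D^\circ$ is a feasible randomized tree policy, and its tree cost is at least $\hat V$.

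Steps 1–4 apply to the pair $(U^\circ,D^\circ)$ with $\rho=0$. Hence

$$\mathbb E\hat V\le\mathbb E\,g(\pi,D^\circ)+2L\bar\sigma\delta+2\Gamma\alpha.$$

Take the infimum over $\pi$ and combine the two bounds. ∎

## Appendix C: Proof of Theorem 1

By Lemma EC.3, it suffices to show that Rule A is $(\rho,0)$-calibrated with $U'=U$ and $\rho=C(m/n)^{1/3}\log(n/m)$. Fix a period and condition on $\mathcal H_{t-1}$, which fixes $w$. Put $|w|=\infty$ if (5) has no solution.

*Exactness.* If $|w|>1$, then $U$ is uniform by definition. Otherwise (5) gives

$$S_j=\varepsilon_j-\sum_{i,l}w_{il}\varepsilon_{(i,l+j)}.$$

Shifting the labels $j$ and $l$ of all errors by one preserves their joint distribution and shifts $(S_j)$ cyclically. The randomized ranks of the $S_j$ therefore have a common distribution. They form a permutation of $1,\dots,K$, so that distribution is uniform. Hence $U$ is uniform.

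*Accuracy.* Suppose $|w|\le1$, and let $F_S$ be the empirical distribution of the $S_j$. Cyclic invariance gives

$$\mathbb E(F^{-1}(U)-S_0)^2=\mathbb EW^2(F_S,F).$$

Each $S_j-\varepsilon_j$ has second moment $\sigma^2|w|^2$. Compare $F_S$ with the empirical distribution of $\varepsilon_0,\dots,\varepsilon_{K-1}$, and use Lemma EC.2. This gives

$$\|F^{-1}(U)-\varepsilon_0\|_2\le2\sigma|w|+C\sigma\sqrt{\omega(K)}.$$

If $|w|>1$, the left side equals $\sqrt2\sigma$. We may therefore take

$$\rho=C\big[\omega(K)+\mathbb E\min(1,|w|^2)\big]. \tag{EC.4}$$

*Size of the weights.* Now remove the conditioning. Stack $X_0,\dots,X_{K-1}$ into a vector $\xi$, and put $\Sigma=\mathbb E\xi\xi^\top$. Let $\mathbf X$ be the matrix whose row $(i,l)$ stacks the vectors $X_{(i,l+j)}$ over $j$. Each row has the distribution of $\xi$, and (5) reads $\mathbf X^\top w=\xi$.

For a stacked vector $a=(a_j)$, Parseval's identity gives

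$$|\mathbf Xa|^2=\frac1K\sum_{\chi^K=1}\sum_{i=1}^N|\tilde a_\chi^*\tilde X_{i\chi}|^2,\qquad\tilde a_\chi=\sum_j\chi^ja_j,\quad\tilde X_{i\chi}=\sum_l\chi^lX_{(i,l)}.$$

For each root of unity $\chi$, the vectors $(\operatorname{Re}\tilde X_{i\chi},\operatorname{Im}\tilde X_{i\chi})$ are i.i.d. in $i$ and have dimension at most $2m$. Each summand is a sum of two squared linear functionals of such a vector.

For $n\ge Cm$ we have $N\ge m(n/m)^{1/3}/4$, so Lemma EC.1 applies. With probability at least $1-2Ke^{-cN}$,

$$\mathbf X^\top\mathbf X\succeq\tfrac12\mathbb E\,\mathbf X^\top\mathbf X=\tfrac12NK\Sigma.$$

Almost surely $\xi$ lies in the range of $\Sigma$. On this event, therefore, (5) has a solution with $|w|^2\le2\xi^\top\Sigma^+\xi/(NK)$, where $\Sigma^+$ is the pseudoinverse. The right side has mean at most $2m/N$. Hence

$$\mathbb E\min(1,|w|^2)\le2m/N+2Ke^{-cN}\le C(m/n)^{1/3}.$$

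Substituting this and the value of $K$ into (EC.4) completes the proof. ∎

## Appendix D: Proof of Theorem 2

We first analyze the sampler. For an integer $r\ge2$, call a radius $R$ *admissible at $\mu$* if

$$\int|p_a/p_{a_0}|^r\,p_{a_0}\le2^r$$

for every real $a_0$ with $|a_0-\mu|\le R$ and every complex $a$ with $|a-a_0|\le R$. For both families, $p_a(z)$ is an entire function of $a$.

**Lemma EC.4.** *Let $R$ be admissible at $\mu$. Let $a_0,\dots,a_r$ be independent, with mean $\mu$ and $\|a_l-\mu\|_r\le R/32$. Then the distribution of the sampler's output is within $3\cdot2^{-r}$ of $p_\mu$ in total variation.*

*Proof.* By Markov's inequality, $|a_0-\mu|\le R/16$ except with probability $2^{-r}$. Fix such an $a_0$. Then $\|a_l-a_0\|_r\le R/8$ for $l\ge1$.

Expand $p_a/p_{a_0}=1+\sum_{i\ge1}H_i(z)(a-a_0)^i$. Cauchy's formula and Minkowski's inequality show that $H_i$ has norm at most $2R^{-i}$ in $L^r(p_{a_0})$. By (6), $\hat p=p_{a_0}(1+H)$, where

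$$H=\sum_{i=1}^rH_i(z)\prod_{l=1}^i(a_l-a_0).$$

Let $z\sim p_{a_0}$ be independent of $a_1,\dots,a_r$. Independence gives $\|H\|_r\le\sum_{i\ge1}2\cdot8^{-i}<1/2$. The negative part of $1+H$ is at most $|H|^r$, so $\mathbb E\int\hat p^-\le2^{-r}$.

Because $\int\hat p=1$, the density that the sampler uses is at $L^1$ distance at most $2\int\hat p^-$ from $\hat p$. By independence and unbiasedness, $\mathbb E\hat p$ is the degree-$r$ Taylor polynomial of $p_a$ around $a_0$, evaluated at $\mu$. Its $L^1$ distance from $p_\mu$ is at most $\sum_{i>r}2\cdot16^{-i}\le2^{-r}$.

Given $a_0$, the total variation distance is thus at most $\frac32\cdot2^{-r}$. Adding the exceptional probability proves the lemma. ∎

**Lemma EC.5.** *For the family $\mathcal N(a,s^2)$, the radius $s/\sqrt r$ is admissible everywhere. For the family $\mathrm{Bin}(K,a)$, the radius $\sqrt{\bar\nu/(16rK)}$ is admissible at $\nu$ whenever $\bar\nu=\min(\nu,1-\nu)\ge r/K$.*

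*Proof.* In the normal case put $y=(a-a_0)/s$. The $L^r$ norm of the ratio is

$$\exp\big(\tfrac12(r-1)(\operatorname{Re}y)^2+\tfrac12(\operatorname{Im}y)^2\big)\le e^{r|y|^2/2}\le2.$$

In the binomial case, the $r$th power of the norm is

$$\Big(a_0\Big|1+\frac{a-a_0}{a_0}\Big|^r+(1-a_0)\Big|1-\frac{a-a_0}{1-a_0}\Big|^r\Big)^K.$$

The stated radius $R$ is at most $\bar\nu/(4r)$. Hence $\min(a_0,1-a_0)\ge\bar\nu/2$ and $a_0(1-a_0)\ge\bar\nu/4$. For complex $y$ with $r|y|\le1$,

$$|1+y|^r\le e^{r\operatorname{Re}y+r|y|^2/2}\le1+r\operatorname{Re}y+2r^2|y|^2.$$

Apply this to both terms. The linear parts cancel, so the norm is at most $\exp\big(2rKR^2/(a_0(1-a_0))\big)\le e^{1/2}$. ∎

**Lemma EC.6.** *Under the hypotheses of Theorem 2, Rule B is $(Cr^8m/n,\ 8n2^{-r})$-calibrated.*

*Proof.* Fix a period. We have $N\ge n/(9r^2)$, so we may assume that $N/(mr^6)$ exceeds any required constant.

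*Step 1: the scale.* Apply Lemma EC.1 to the vectors $(X_k,\varepsilon_k)$ of the scale batch. Since $\mathbb E(\varepsilon_k-a^\top X_k)^2\ge\sigma^2$ for all $a$, we get $\hat\sigma\ge\sigma$ except with probability $2e^{-cN}\le2^{-r}$.

In the other direction, $\hat\sigma^2\le\frac2N\sum_k\varepsilon_k^2$. The Marcinkiewicz–Zygmund inequality and (EC.1) give

$$\Big\|\sum_k(\varepsilon_k^2-\sigma^2)\Big\|_r\le C\sqrt{rN}\,r^2\sigma^2\le N\sigma^2/2.$$

So $\hat\sigma\le2\sigma$ except with probability $2^{-r}$.

Condition on $\mathcal H_{t-1}$ and the scale batch. This fixes $\lambda$, $s$, $K$ and the retained products. If $\hat\sigma\notin[\sigma,2\sigma]$, let $U'$ be a fresh uniform variable. Otherwise, if $K<4r$, let $U'=U$. Steps 2–5 treat the remaining case.

*Step 2: exact residual distributions.* Each prediction in part (b) is unbiased for $\beta^\top X_k$. Its error is a weighted sum of errors whose squared weights total at most $\lambda$. By (EC.1), its $L^r$ error is at most $C\sigma r\sqrt\lambda$. For large $C_1$ this is at most $s/(32\sqrt r)$.

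Lemmas EC.4 and EC.5 show that $S_k=\varepsilon_k+\zeta_k$, where the distribution of $\zeta_k$ is within $3\cdot2^{-r}$ of $\mathcal N(0,s^2)$. By maximal coupling, replace each $\zeta_k$ by an exactly normal variable that depends only on $\zeta_k$ and fresh randomness. With probability at least $1-3n2^{-r}$, no value changes.

We now work with the replaced values. The groups remain independent. The $\zeta_k$ remain jointly independent of the errors of the new and comparison products, although they may be dependent within a group.

Every $S_k$ now has the continuous, strictly increasing distribution function $G=F*\mathcal N(0,s^2)$. Thus $\mu=G(S_0)$ is uniform. Given $(\varepsilon_0,\zeta_0)$, the fractions $\hat\mu_i$ are independent and have mean $\mu$.

*Step 3: accuracy of the fractions.* Condition also on $(\varepsilon_0,\zeta_0)$, and put $\bar\mu=\min(\mu,1-\mu)$. We claim that

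$$\|\hat\mu_i-\mu\|_r\le C(\tau\sqrt{\bar\mu}+\tau^2),\qquad\tau^2=rs^2/\sigma^2+r/N. \tag{EC.5}$$

Suppose $\mu\le1/2$. The other case is the same with $1-F$ in place of $F$. Put $Y_k=F(S_0-\zeta_k)$, so that $\mathbb EY_k=\mu$.

By Assumption 2, $\sqrt F$ is Lipschitz with constant $\kappa/(2\sigma)$. Also $\sqrt\mu$ is the $L^2$ norm of $\sqrt{F(S_0-\zeta)}$ for $\zeta\sim\mathcal N(0,s^2)$. The triangle inequality in that norm gives

$$|\sqrt{Y_k}-\sqrt\mu|\le\frac{\kappa}{2\sigma}(|\zeta_k|+s).$$

Consequently $\|\sqrt{Y_k}\|_r\le\sqrt\mu+C\tau$ and $\|Y_k-\mu\|_r\le C(\tau\sqrt\mu+\tau^2)$. By Minkowski's inequality, the average $\bar Y$ over the retained products of group $i$ obeys the same two bounds.

Given the $\zeta_k$, the fraction $\hat\mu_i$ averages at least $N/2$ independent Bernoulli variables and has mean $\bar Y$. Bernstein's inequality bounds its conditional $L^r$ deviation by $C(\sqrt{r\bar Y/N}+r/N)$. Integrating over the $\zeta_k$ proves (EC.5).

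*Step 4: an exact rank.* Put $\nu=\theta+(1-2\theta)\mu$. Then $\bar\nu\ge\max(\bar\mu,r/K)$. The definitions of $s$ and $K$ give

$$\tau^2\le Cr^4(\lambda+1/N)\le\frac{Cc_1}{rK},$$

where $C$ does not depend on $c_1$. Since $\sqrt{\bar\nu/(rK)}\ge1/K$, a small $c_1$ makes the bound in (EC.5) at most $\frac1{32}\sqrt{\bar\nu/(16rK)}$.

By Lemmas EC.4 and EC.5, the output of part (c) can be coupled with a variable $J'$ that is exactly $\mathrm{Bin}(K,\nu)$ given $(\varepsilon_0,\zeta_0)$. The two differ with probability at most $3\cdot2^{-r}$.

Define $U'$ from $J'$ as $U$ is defined from $J$, with the same relative position in the cell. Since $\mu$ is uniform, the distribution of $J'$ is given by the cell lengths. So $U'$ is exactly uniform. Collecting the exceptional events of Steps 1, 2 and 4, the unconditional probability that $U'\ne U$ is at most $(3n+5)2^{-r}\le8n2^{-r}$.

*Step 5: accuracy of the rank.* First, $S_0=G^{-1}(\mu)$ gives

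$$\|F^{-1}(\mu)-\varepsilon_0\|_2\le W(F,G)+\|\zeta_0\|_2\le2s. \tag{EC.6}$$

Next let $\varphi(j)=\log\frac{j+1}{K-j+1}$. The pair $(\varphi(J'),\operatorname{logit}U')$ is comonotone and has the same marginals as $(\varphi(J'),\operatorname{logit}\mu)$. Therefore

$$\|\operatorname{logit}U'-\operatorname{logit}\mu\|_2\le2\|\varphi(J')-\operatorname{logit}\mu\|_2.$$

Given $\mu$, the variable $x=(J'+1)/((K+1)\nu)$ satisfies $\mathbb Ex\le1+1/(K\nu)$ and $\mathbb E[1/x]\le1$. As $(\log x)^2\le x+1/x-2$, we get $\mathbb E(\log x)^2\le1/(K\nu)$. The same argument applies to $K-J'$ and $1-\nu$. Averaging over $\mu$, and using $\theta\le1/4$ and $K\le n\le2^r$,

$$\mathbb E\big(\varphi(J')-\operatorname{logit}\nu\big)^2\le\frac2K\,\mathbb E\Big[\frac1\nu+\frac1{1-\nu}\Big]\le\frac{Cr}K.$$

Moreover $|\operatorname{logit}\nu-\operatorname{logit}\mu|\le2\log(1+\theta/\bar\mu)$. The mean square of the right side is at most $C\theta=Cr/K$, because $\int_0^\infty\log^2(1+1/x)\,dx$ is finite.

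Combining these bounds with (EC.1) and (EC.6),

$$\mathbb E\big(F^{-1}(U')-\varepsilon_0\big)^2\le C(\sigma^2r/K+s^2)\le C\sigma^2r^6(\lambda+1/N). \tag{EC.7}$$

*Step 6: averaging over the features.* Given $\mathcal H_{t-1}$ and the scale batch, the left side of (EC.7) never exceeds $4\sigma^2$, since both variables have distribution $F$. The final bound in (EC.7) therefore also holds when $K<4r$, for then $r^6(\lambda+1/N)>c_1/4$.

Consider the event on which the following three conditions hold:

- $\hat\sigma\in[\sigma,2\sigma]$;
- the Gram matrix of every regression batch dominates $NM_t/2$;
- at least half of each comparison batch has $X_k^\top M_t^{-1}X_k\le4m$.

Each product violates the last inequality with probability at most $1/4$. By Step 1, Lemma EC.1 and Hoeffding's inequality, the event fails with probability at most $2\cdot2^{-r}+Cr^2e^{-cN}\le C/n$.

On the event, $\lambda\le(2X_0^\top M_t^{-1}X_0+8m)/N$, and the right side has mean at most $10m/N$. The unconditional mean squared error is thus at most

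$$C\sigma^2\big(r^6m/N+1/n\big)\le C\sigma^2r^8m/n.\qquad∎$$

*Proof of Theorem 2.* The choice of $r$ gives $T\cdot8n2^{-r}\le\alpha/2$. The condition on $n$ gives $2Te^{-cn}\le\alpha/2$. Apply Lemmas EC.3 and EC.6 with $\omega(B)=\log(2B)/B$. ∎

## Appendix E: Proof of Theorem 3

Let $X=(1,Z)$, where $Z$ is uniform on $\{-1,1\}^{m-1}$. Fix $\bar d\ge\sigma$, and let

$$D=\bar d+\vartheta^\top X+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,\sigma^2).$$

There is one supplier, with zero lead time, order set $\{0,2\bar d\}$ and unit cost $b/2$. The shortage penalty is $b$, and $I_0=v=0$. Then $L=b$ and $\bar\sigma=\sigma$. Assumptions 1 and 2 hold with a universal $\kappa$.

Put $y=\vartheta^\top X_0$. Given $y$, the expected saving from ordering is

$$b\,\mathbb E\big[\max(-\bar d,\min(\bar d,y+\varepsilon))\big].$$

This function of $y$ is odd and increasing. For $|y|\le\sigma$, its slope is $b\,\mathbb P(|y+\varepsilon|<\bar d)\ge b/3$. Put $\tau=\sigma\sqrt{m/n}\le\sigma$. A wrong decision then costs at least $b\tau/3$ whenever $|y|\ge\tau$.

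Give $\vartheta$ the prior $\mathcal N(0,\sigma^2I/n)$, and let $\mathbf X$ be the design matrix of the past products. Given the data and $X_0$, the variable $y$ is normal with variance

$$\sigma^2X_0^\top(nI+\mathbf X^\top\mathbf X)^{-1}X_0\ \ge\ \frac{\sigma^2m^2}{nm+|\mathbf XX_0|^2}.$$

Here we used the Cauchy–Schwarz inequality and $|X_0|^2=m$. Since $\mathbb E|\mathbf XX_0|^2=nm$, this variance is at least $\tau^2/5$ with probability at least $3/4$.

The posterior mean of $y$ has second moment at most $\mathbb Ey^2=\tau^2$. It therefore lies in $[-2\tau,2\tau]$ with probability at least $3/4$.

With probability at least $1/2$, both events occur. In that case each of $\{y\ge\tau\}$ and $\{y\le-\tau\}$ has posterior probability at least $\Phi(-3\sqrt5)$, where $\Phi$ is the standard normal distribution function. Whichever order is chosen, it is wrong on one of these two events.

The regret averaged over the prior is therefore at least $\Phi(-3\sqrt5)\,b\tau/6$. Some value of $\vartheta$ has at least this regret. ∎
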